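# Marked and Weighted Empirical Processes of Residuals with Many Regressors and Second Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berenguer-Rico and Nielsen expanded marked and weighted empirical processes of residuals for a fixed number of regressors, marks with four moments, and normalized estimation errors of order $n^{1/4-\eta}$. We allow a growing number $k$ of predictable regressors and estimation errors of size $r_n$. The innovations are i.i.d. and shifts inside the mark are kept bounded.

The martingale part of the expansion needs Lindeberg type weights, a mean square continuity condition that permits jumps in the mark, and a mark envelope whose square times the density is integrable and bounded. When the weights and the normalized information matrix are bounded, it holds if $kr_n=\mathrm o(n^{1/2})$, with no logarithmic factor. For smooth marks and densities the compensator is then asymptotically linear if $r_n=\mathrm o(n^{1/4})$. For unit weights and non-degenerate marks, both growth conditions are necessary for every non-random design with balanced leverage. We apply the results to the residual distribution function and to normality testing after outlier removal.

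## 1 Introduction

Many statistics from a regression $y_i=x_i'\beta+\varepsilon_i$ are sums over those observations whose residuals fall below a cut-off. Berenguer-Rico and Nielsen [3] treat them through
$$
\hat{\mathsf F}_n(c)=n^{-1}\sum_{i=1}^n w_{in}\,m(\hat\varepsilon_i/\hat\sigma)\,1_{(\tilde\varepsilon_i\le\tilde\sigma c)},\tag{1.1}
$$
where $w_{in}$ is a predictable weight, $m$ is a mark, and the two sets of residuals may come from different estimators. Their Theorem 2.1 says that estimation errors have a negligible effect on the martingale part of (1.1) and a linear effect on its compensator. It is stated for a fixed number $k$ of regressors, differentiable marks with four moments, weights with more than two moments, and normalized estimation errors of size $r_n=Bn^{1/4-\eta}$.

That theorem builds on Koul and Ossiander [8], who have no marks, and on Johansen and Nielsen [7], whose marks are powers of the innovations. The theory for power marks is developed further in [2], and the approach is taken to instrumental variables in [6]. This line of work concerns fixed $k$.

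A second literature lets $k$ grow, but has no marks. Lee and Wei [11] study stochastic regressors. Chen and Lockhart [5] expand the residual distribution function for non-random designs when $k^3\log^2k=\mathrm o(n)$, and show by an example that the exponent cannot be improved in general. Tan, Guo and Zhu [18] include weights, for independent observations with $k^3\log^4n=\mathrm o(n)$. Mammen [12] describes the bias that particular estimators produce for larger $k$.

We prove an expansion with marks, weights, predictable regressors and growing $k$. For the martingale part the marks need two moments and may jump, see Assumption 2.2. The dimension, the regressors and the estimation errors enter only through
$$
r_n=\mathrm o(n^{1/2}),\qquad k^{1/2}r_n\,n^{-1}\sum_{i=1}^n w_{in}^2|x_{in}|=\mathrm o_{\mathsf P}(1),\tag{1.2}
$$
where $x_{in}$ are the normalized regressors, and through a bound on the shifts inside the mark. For bounded weights and bounded normalized information, (1.2) follows from $kr_n=\mathrm o(n^{1/2})$. Thus any rate of consistency suffices when $k$ is fixed, and $k^3=\mathrm o(n)$ suffices at the usual rate $r_n=Bk^{1/2}$.

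We then show that these conditions are sharp. For unit weights and non-degenerate marks, $kr_n=\mathrm o(n^{1/2})$ is necessary for each non-random design with balanced leverage. Under stronger tail conditions we find the exact order of the martingale remainder for those designs. These lower bounds concern uniformity over the estimation errors. They do not exclude better behaviour of a particular estimator.

The proof chains over random perturbations of the parameter. Its ingredients have precedents. Chaining is combined with relative entropy bounds in [1], and such bounds are developed in [4] and, for martingales, in [15]. Level dependent truncation comes from bracketing [14], which has a martingale version in [13]. The symmetry of a Gaussian perturbation is used for linear classifiers in [9]. The step added here is to let two independent perturbations act as a bracket. Such a bracket need only contain the true summand with a fixed probability, one observation at a time, and this gives the dependence on $k$ in (1.2).

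The expansions are in §2, their sharpness is studied in §3, and §4 has two applications. The appendices contain the proofs.

## 2 Marked and Weighted Empirical Processes

### 2.1 Model and Notation

Let $y_i=x_i'\beta+\varepsilon_i$ for $i=1,\dots,n$, with $x_i\in\mathbb R^k$, and put $u_i=\varepsilon_i/\sigma$. The dimension, regressors, weights and filtration may depend on $n$. The scale, the density and the mark do not.

**Assumption 2.1.** *For a filtration $\mathcal F_i$, the variables $x_i,w_{in}$ are $\mathcal F_{i-1}$-measurable, while $u_i$ is $\mathcal F_i$-measurable, independent of $\mathcal F_{i-1}$, and has distribution function $\mathsf F$ with density $\mathsf f$.*

Weights are scalar, since arrays of fixed size can be handled entry by entry. For a non-random invertible matrix $N$ let $x_{in}=N'x_i$ and $\Sigma_n=\sum_ix_{in}x_{in}'$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The operator $\mathsf E_{i-1}$ integrates out $u_i$ with the past held fixed. Probabilities of suprema are outer probabilities where necessary.

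The normalized estimation errors are $\tilde a=n^{1/2}(\tilde\sigma-\sigma)$ and $\tilde b=N^{-1}(\tilde\beta-\beta)$, and similarly $\hat a,\hat b$. As in [3], replace $(\tilde a,\tilde b,\hat a,\hat b)$ by a parameter $\theta=(a_1,b_1,a_m,b_m)$ and define
$$
\mathsf F_n(\theta,c)=n^{-1}\sum_{i=1}^nw_{in}\,m\Big(\frac{\varepsilon_i-x_{in}'b_m}{\sigma+n^{-1/2}a_m}\Big)1_{(\varepsilon_i\le\sigma c+n^{-1/2}a_1c+x_{in}'b_1)}.
$$
The compensator $\bar{\mathsf F}_n$ applies $\mathsf E_{i-1}$ to the $i$th summand, and $\mathbb F_n=n^{1/2}(\mathsf F_n-\bar{\mathsf F}_n)$. When $m$ has a derivative $\dot m$, the bias term is
$$
\mathcal B_n(\theta,c)=\frac1{\sigma n^{1/2}}\sum_{i=1}^nw_{in}\Big\{m(c)\mathsf f(c)\Big(\frac{a_1c}{n^{1/2}}+x_{in}'b_1\Big)-\int_{-\infty}^c\Big(\frac{a_mu}{n^{1/2}}+x_{in}'b_m\Big)\dot m(u)\mathsf f(u)du\Big\}.
$$

Fix a rectangle $S=[-\alpha_0,\alpha_0]\times[-t_0,t_0]$ with $0<\alpha_0\le1/2$ and $t_0>0$. For $s=(\alpha,t)\in S$ let $m_s(u)=m\{(u-t)/(1+\alpha)\}$. Let $O(u;s,s^\dagger)$ be the oscillation of $m_\cdot(u)$ over the closed rectangle with opposite corners $s,s^\dagger$. For non-random $r_n>0$ put $\delta_n=n^{-1/2}r_n$ and
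$$
\Theta_n=\{\theta:\ |a_1|,|b_1|,|a_m|,|b_m|\le r_n,\ \ (n^{-1/2}a_m,x_{in}'b_m)/\sigma\in S\text{ for all }i\}.
$$
The two remainders of interest are
$$
\mathcal R_n=\sup_{\theta\in\Theta_n}\sup_{c\in\mathbb R}|\mathbb F_n(\theta,c)-\mathbb F_n(0,c)|,
$$
$$
\bar{\mathcal R}_n=\sup_{\theta\in\Theta_n}\sup_{c\in\mathbb R}|n^{1/2}\{\bar{\mathsf F}_n(\theta,c)-\bar{\mathsf F}_n(0,c)\}-\mathcal B_n(\theta,c)|.
$$

### 2.2 Asymptotic expansions

We begin with the martingale part.

**Assumption 2.2.** *Suppose:*

*(i) marks: $m$ is Borel and satisfies*

- *(a) envelope: $|m_s|\le M$ for all $s\in S$, where $M\ge1$ is Borel and $M^2\mathsf f$ is integrable and bounded;*
- *(b) oscillation: $\int O^2(u;s,s^\dagger)\mathsf f(u)du\le C|s-s^\dagger|$ for all $s,s^\dagger\in S$;*

*(ii) weights: $n^{-1}\sum_iw_{in}^2=\mathrm O_{\mathsf P}(1)$ and $\max_i|w_{in}|=\mathrm o_{\mathsf P}(n^{1/2})$;*

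*(iii) regressors: (1.2) holds.*

**Theorem 2.1.** *Under Assumptions 2.1, 2.2 we have $\mathcal R_n=\mathrm o_{\mathsf P}(1)$. Moreover, $\mathbb F_n(0,\cdot)$ is asymptotically equicontinuous in probability for the semimetric $|\mathsf F(c)-\mathsf F(c^\dagger)|$.*

Derivatives are needed only for the compensator.

**Assumption 2.3.** *The mark $m$ is locally absolutely continuous. Suppose:*

*(i) boundedness: $\int(1+|u|)|\dot m|\mathsf f\,du$, $\sup_{s\in S}\int|m_s|\mathsf f\,du$ and $\sup_u(1+|u|)|m(u)|\mathsf f(u)$ are finite;*

*(ii) smoothness: there is a concave, strictly increasing $\omega$ on $[0,\infty)$, with $\omega(0)=\omega(0+)=0$, with the following property. For all small $h$, all $|\alpha|,|t|\le h$ and all $c$, writing $c^\dagger=c+\alpha c+t$, each of*
$$
(1+|c|)\,|(m\mathsf f)(c^\dagger)-(m\mathsf f)(c)|,\qquad\Big|\int_c^{c^\dagger}(1+|u|)|\dot m|\mathsf f\,du\Big|,\qquad\int(1+|u|)|\dot m(u+\alpha u+t)-\dot m(u)|\mathsf f\,du
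$$
*is at most $\omega(h)$.*

**Theorem 2.2.** *Under Assumptions 2.1, 2.3, with $h_i(b)=\delta_n+|x_{in}'b|$,*
$$
\bar{\mathcal R}_n\le C\sup_{|b|\le r_n}n^{-1/2}\sum_{i=1}^n|w_{in}|\,h_i(b)\,\omega\{h_i(b)\}.
$$
*In particular, if $\max_i|w_{in}|$ and $\|\Sigma_n\|$ are $\mathrm O_{\mathsf P}(1)$, then $\bar{\mathcal R}_n=\mathrm O_{\mathsf P}\{r_n\omega(\delta_n)\}$.*

If both remainders vanish and $\hat\theta=(\tilde a,\tilde b,\hat a,\hat b)$ lies in $\Theta_n$ with probability tending to one, then, uniformly in $c$,
$$
n^{1/2}\{\mathsf F_n(\hat\theta,c)-\mathsf F_n(0,c)\}=\mathcal B_n(\hat\theta,c)+\mathrm o_{\mathsf P}(1).\tag{2.1}
$$
Lighter tails give a rate for the martingale part.

**Theorem 2.3.** *Let Assumptions 2.1, 2.2(i) hold, with $|u|M^2(u)\mathsf f(u)$ bounded and $\int M^p\mathsf f\,du<\infty$ for some $p>4$. Let $\max_i|w_{in}|$ and $\|\Sigma_n\|$ be $\mathrm O_{\mathsf P}(1)$, while $\inf_nr_n>0$ and $\delta_n\to0$. Then $\mathcal R_n=\mathrm O_{\mathsf P}(\Gamma_n)$, where*
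$$
\Gamma_n=[\delta_n\{k+\log(1/\delta_n)\}]^{1/2}.
$$

**Remark 1.** Let $m(u)=u^p$ with $p\in\mathbb N_0$. Then Assumption 2.2(i) holds for every $S$ if $(1+u^{2p})\mathsf f$ is integrable and bounded, whereas [3] uses $4p$ moments. Assumption 2.3 then holds for some $\omega$ if also $\mathsf f$ is continuous and $|u|^{p+1}\mathsf f(u)\to0$ as $|u|\to\infty$. It holds with $\omega(h)=Ch$ if $|u|^{p+1}\mathsf f$ and $(1+|u|^{p+2})\dot{\mathsf f}$ are bounded.

**Remark 2.** Assumption 2.2(i) holds for every $m$ of bounded variation, such as the sign function, if $(1+|u|)\mathsf f$ is bounded. It suffices to check this for bounded increasing $m$, where $O^2\le CO$. A point $y$ is in the range of $(u-t)/(1+\alpha)$ over the rectangle only if $u$ is in an interval of length at most $(1+|y|)|s-s^\dagger|$. On that interval $\mathsf f\le C/(1+|y|)$. Now integrate with respect to $dm(y)$.

**Remark 3.** We have $n^{-1}\sum_i|x_{in}|\le(k\|\Sigma_n\|/n)^{1/2}$. Thus, if $\max_i|w_{in}|$ and $\|\Sigma_n\|$ are $\mathrm O_{\mathsf P}(1)$, then (1.2) follows from $kr_n=\mathrm o(n^{1/2})$, without a condition on leverage. For fixed $k$, bounded $r_n$ and weights as in Assumption 2.2(ii), it follows from $\max_i|x_{in}|=\mathrm o_{\mathsf P}(1)$. Second moments of stationary regressors and weights therefore suffice. This removes the gap to the unmarked case [8] noted in [3, Remark 1].

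**Remark 4.** In §A.6 we deduce [3, Theorem 2.1] from the results above. Its second expansion needs $(1+u^2)\,d(m\mathsf f)/du$ to be bounded. The proof in [3] uses this bound, although the printed condition (ib3) only bounds $(1+u^2)\dot m\mathsf f$. An example in §A.6 shows that the printed condition is not enough.

## 3 Sharpness of the Conditions

The growth conditions are necessary for each member of a standard class of designs.

**Assumption 3.1.** *Suppose:*

*(i) design: $w_{in}=1$, the regressors are non-random, $\Sigma_n=I_k$, and $\max_i|x_{in}|^2\le Ak/n$ for a constant $A$;*

*(ii) non-degeneracy: $\mathsf f$ and $|m|$ are bounded away from zero and infinity on some interval of positive length.*

**Theorem 3.1.** *Let Assumptions 2.1, 2.2(i), 3.1 hold and let $\inf_nr_n>0$.*

*(a) $\mathcal R_n=\mathrm o_{\mathsf P}(1)$ if and only if $kr_n=\mathrm o(n^{1/2})$.*

*(b) If $kr_n=\mathrm o(n^{1/2})$, there is an $\epsilon>0$ so that $\mathsf P(\mathcal R_n\ge\epsilon\Gamma_n)\ge\epsilon$ for large $n$.*

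*(c) Suppose also that Assumption 2.3 holds with $\omega(h)=Ch$ and that $m\mathsf f$ has a non-zero derivative at some $c\ne0$. Then $\bar{\mathcal R}_n\to0$ if and only if $r_n=\mathrm o(n^{1/4})$.*

Part (b) shows that the rate in Theorem 2.3 is exact. Its logarithmic term is the familiar oscillation modulus of the ordinary empirical process [16].

**Example 1.** Take normal innovations, a power mark and a design satisfying Assumption 3.1(i). For $r_n=Bk^{1/2}$, the two expansions hold together if and only if $k^3=\mathrm o(n)$.

**Remark 5.** The second moment of the mark cannot be dropped. Let $m(u)=u^p$ with $p\in\mathbb N$, $\mathsf E|u_1|^p<\infty$ and $w_{in}=1$. Take $\theta=(0,0,r_n,0)$ and $c\to\infty$. If $\delta_n\to0$, then for large $n$
$$
\mathcal R_n\ge\{1-(1+\delta_n/\sigma)^{-p}\}\,\Big|n^{-1/2}\sum_i(u_i^p-\mathsf Eu_i^p)\Big|.
$$
If this vanishes in probability for every $r_n=\mathrm o(n^{1/2})$, the normalized sums are tight. Tightness forces $\mathsf Eu_1^{2p}<\infty$, see [10, §10.1].

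**Remark 6.** The condition on the largest weight is also necessary. Let $m=1$ and $\theta=(r_n,0,0,0)$. Almost surely, $c\mapsto\mathbb F_n(\theta,c)-\mathbb F_n(0,c)$ has a jump of size $n^{-1/2}|w_{in}|$ at $u_i$. Hence $2\mathcal R_n\ge n^{-1/2}\max_i|w_{in}|$.

## 4 Applications with Many Regressors

### 4.1 The distribution function of residuals

The first application removes the logarithm from the growth condition of [5] and allows predictable regressors. Any non-random design of full rank is covered, since $N$ can be chosen to give $\Sigma_n=I_k$.

**Corollary 4.1.** *Let Assumption 2.1 hold with $\mathsf f$ Hölder continuous of order $1/2$. Suppose $\|\Sigma_n\|=\mathrm O_{\mathsf P}(1)$, $|\tilde b|=\mathrm O_{\mathsf P}(k^{1/2})$ and $k^3=\mathrm o(n)$. Then, uniformly in $c$,*
$$
n^{-1/2}\sum_i\{1_{(\tilde\varepsilon_i\le\sigma c)}-1_{(\varepsilon_i\le\sigma c)}\}=\sigma^{-1}\mathsf f(c)\,n^{-1/2}\sum_ix_{in}'\tilde b+\mathrm o_{\mathsf P}(1).
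$$
*Least squares satisfies the condition on $\tilde b$ if $\mathsf Eu_1=0$, $\mathsf Eu_1^2<\infty$ and $\|\Sigma_n^{-1}\|=\mathrm O_{\mathsf P}(1)$.*

### 4.2 Testing for normality after outlier removal

Fix $c>0$. Let $\varphi$ be the standard normal density and $\tau_p=\int_{-c}^cu^p\varphi(u)du$. Let $\tilde\beta,\tilde\sigma$ be full sample least squares estimators and $I_i=1_{(|\tilde\varepsilon_i|\le\tilde\sigma c)}$. Let $\hat\beta$ be least squares on the observations with $I_i=1$, and put
$$
\hat\sigma^2=\frac{\tau_0}{\tau_2}\,\frac{\sum_i\hat\varepsilon_i^2I_i}{\sum_iI_i},\qquad\hat\mu_p=\frac{\sum_i(\hat\varepsilon_i/\hat\sigma)^pI_i}{\sum_iI_i}.
$$
With $P_3(u)=u^3-3(\tau_2/\tau_0)u$ and $P_4(u)=u^4-2(\tau_4/\tau_2)u^2+\tau_4/\tau_0$, define
$$
\psi_3(u)=P_3(u)1_{(|u|\le c)}+2\varphi(c)P_3(c)u,\qquad\psi_4(u)=P_4(u)1_{(|u|\le c)}+c\varphi(c)P_4(c)(u^2-1).
$$
These are the influence functions found for fixed $k$ in [3, Theorem 4.1].

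**Theorem 4.2.** *Let Assumption 2.1 hold with $\mathsf f=\varphi$ and let the regressors include an intercept. Suppose $\|\Sigma_n\|+\|\Sigma_n^{-1}\|=\mathrm O_{\mathsf P}(1)$ and $k\max_i|x_{in}|=\mathrm o_{\mathsf P}(1)$. Then*
$$
n\tau_0^2\Big\{\frac{\hat\mu_3^2}{\mathsf E\psi_3^2(u_1)}+\frac{(\hat\mu_4-\tau_4/\tau_0)^2}{\mathsf E\psi_4^2(u_1)}\Big\}\overset{\mathsf D}\to\chi^2_2.
$$

Under Assumption 3.1(i), the condition on $\max_i|x_{in}|$ is equivalent to $k^3=\mathrm o(n)$.

## A Empirical Process Results

### A.1 Conventions

Dividing $\theta$ and $r_n$ by $\sigma$, we take $\sigma=1$ in all appendices. We write $x_i$ for $x_{in}$. Constants $C$ may change from line to line and never depend on $n$ or $k$. Put
$$
[y]_\lambda=\max\{-\lambda,\min(y,\lambda)\},\qquad\mathbb M(z)=\sum_{i=1}^n(z_i-\mathsf E_{i-1}z_i).
$$
For adapted $Y_i\ge0$ and vector martingale differences $X_i$ we have
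$$
\mathsf P\Big(\sum_iY_i>x,\ \sum_i\mathsf E_{i-1}Y_i\le y\Big)\le\frac yx,\qquad\mathsf P\Big(\Big|\sum_iX_i\Big|^2>x,\ \sum_i\mathsf E_{i-1}|X_i|^2\le y\Big)\le\frac yx.\tag{A.1}
$$
To see this, stop just before the predictable sum exceeds $y$ and use Markov's inequality.

Write $\mathsf K(Q|\Pi)$ for relative entropy. For bounded measurable $W$, Jensen's inequality gives the Donsker–Varadhan bound
$$
\int W\,dQ\le\mathsf K(Q|\Pi)+\log\int e^W\,d\Pi.\tag{A.2}
$$

### A.2 A martingale inequality with random brackets

Let $T$ be a subset of a measurable space $\Xi$. Let $z_i(\xi)$ and $D_i(\xi^\dagger,\xi^\ddagger)\ge0$ be jointly measurable functions of their arguments in $\Xi$, of $u_i$, and of $\mathcal F_{i-1}$-measurable variables.

**Theorem A.1.** *Let $\ell\ge1$, $\ell_j=2^j\ell$ and $0<q\le1$. Let $Q_{j,\xi}$ and $\Pi_j$ be non-random probability measures on $\Xi$, let $\mathcal E$ be an event, and let $\nu_0,\nu_1,\ldots\ge0$ be constants. Suppose, for all $\xi\in T$ and $j\ge1$:*

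*(i) entropy: $\mathsf K(Q_{j,\xi}|\Pi_j)\le\ell_j/q$;*

*(ii) brackets: for all $i$, all $\xi^\dagger\in\Xi$ and all values of the underlying variables,*
$$
Q_{j,\xi}\{\xi^\ddagger:\ D_i(\xi^\dagger,\xi^\ddagger)\ge|z_i(\xi)-z_i(\xi^\dagger)|\}\ge q;
$$

*(iii) variation: on $\mathcal E$, $\ \sum_i\mathsf E_{i-1}z_i^2(\xi)\le\nu_0^2$ and $\sum_i\mathsf E_{i-1}\iint D_i^2\,dQ_{j,\xi}\,dQ_{j,\xi}\le\nu_j^2$.*

*Let $0<\gamma<\infty$ satisfy $\gamma\ge\sum_{j\ge0}\ell_j^{1/2}\nu_j$. Then, on $\mathcal E$ and outside an event of probability at most $e^{-\ell}$,*
$$
\sup_{\xi\in T}\big|\mathbb M\big([z(\xi)]_{\gamma/\ell}\big)\big|\le C\gamma,
$$
*where $C$ depends only on $q$.*

**Proof of Theorem A.1.** 1. *Truncation levels.* For $j\ge0$ put
$$
\gamma_j=\max\Big\{2^{-j}\gamma,\ \sup_{l\ge0}2^{-|j-l|}\ell_l^{1/2}\nu_l\Big\},\qquad\lambda_j=\gamma_j/\ell_j.
$$
Then $\gamma_0=\gamma$ and $\sum_j\gamma_j\le5\gamma$, and consecutive $\gamma_j$ differ by a factor of at most two. Hence
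$$
\lambda_0=\gamma/\ell,\qquad\lambda_j\le\lambda_{j-1}\le4\lambda_j,\qquad\lambda_j\to0,\qquad\nu_j^2\le\ell_j\lambda_j^2.
$$

2. *The chain.* Fix $\xi\in T$. For $j\ge1$ draw $\xi_j,\xi_j^\ddagger$ from $Q_{j,\xi}$, all independently. Let $\langle\cdot\rangle$ denote the average over these draws. Define
$$
e_{i0}=z_i(\xi),\qquad e_{ij}=z_i(\xi)-z_i(\xi_j),\qquad d_{ij}=e_{i,j-1}-e_{ij},\qquad D_{ij}=D_i(\xi_j,\xi_j^\ddagger).
$$
As functions of the draws, $d_{ij}$ and $D_{ij}$ do not involve $\xi$. By (ii), for $j\ge1$ and any non-decreasing $g\ge0$,
$$
\langle g(|e_{ij}|)\rangle\le q^{-1}\langle g(D_{ij})\rangle.\tag{A.3}
$$
Take $g(y)=y^2$ and use (iii) and item 1. On $\mathcal E$ this gives
$$
\sum_i\mathsf E_{i-1}\langle d_{ij}^2+D_{ij}^2\rangle\le C(\nu_{j-1}^2+\nu_j^2)\le C\ell_j\lambda_j^2.\tag{A.4}
$$
Let $\Delta_{ij}=[e_{i,j-1}]_{\lambda_{j-1}}-[e_{ij}]_{\lambda_j}$. The sum of $\Delta_{ij}$ over $1\le j\le J$ differs from $[z_i(\xi)]_{\lambda_0}$ by at most $\lambda_J$. Since $n$ is fixed and $\lambda_J\to0$,
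$$
\mathbb M\big([z(\xi)]_{\lambda_0}\big)=\sum_{j\ge1}\mathbb M(\langle\Delta_{\cdot j}\rangle).\tag{A.5}
$$

3. *Bounding a link.* If $|d_{ij}|$ and $|e_{ij}|$ are both at most $\lambda_j/2$, no truncation is active and $\Delta_{ij}=d_{ij}=[d_{ij}]_{\lambda_j}$. In all cases $|\Delta_{ij}-[d_{ij}]_{\lambda_j}|\le6\lambda_j$. Put
$$
Y_{ij}=[d_{ij}]_{\lambda_j}/\lambda_j,\qquad V_{ij}=6q^{-1}\{1_{(|d_{ij}|>\lambda_j/2)}+1_{(D_{ij}>\lambda_j/2)}\},\qquad U_{ij}^\pm=\pm Y_{ij}+V_{ij}.
$$
By (A.3), $|\langle\Delta_{ij}\rangle/\lambda_j-\langle Y_{ij}\rangle|\le\langle V_{ij}\rangle$. Apply this to the summand and to its conditional expectation to get
$$
\pm\mathbb M(\langle\Delta_{\cdot j}\rangle)/\lambda_j\le\Big\langle\mathbb M(U_{\cdot j}^\pm)+2\sum_i\mathsf E_{i-1}V_{ij}\Big\rangle.\tag{A.6}
$$
We also have
$$
|U_{ij}^\pm|\le B:=13/q,\qquad V_{ij}+(U_{ij}^\pm)^2\le C(d_{ij}^2+D_{ij}^2)/\lambda_j^2.\tag{A.7}
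$$

4. *The exceptional event.* Regard
$$
W_j^\pm=\mathbb M(U_{\cdot j}^\pm)/B-\sum_i\mathsf E_{i-1}(U_{ij}^\pm/B)^2
$$
as a function of $(\xi_{j-1},\xi_j,\xi_j^\ddagger)$, with the first argument absent when $j=1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, successive conditioning gives $\mathsf E\exp W_j^\pm\le1$ for fixed arguments.

Let $\Pi^{(j)}$ be the corresponding product of $\Pi_{j-1},\Pi_j,\Pi_j$. By Fubini's theorem and Markov's inequality,
$$
\log\int\exp(W_j^\pm)\,d\Pi^{(j)}\le\ell_j\qquad\text{for both signs and all }j\ge1,
$$
outside an event of probability at most $2\sum_{j\ge1}e^{-\ell_j}\le e^{-\ell}$. This event does not depend on $\xi$.

5. *Summation.* Outside that event, (A.2), (i) and additivity of relative entropy give $\langle W_j^\pm\rangle\le(1+3/q)\ell_j$ for every $\xi\in T$. On $\mathcal E$, (A.4) and (A.7) then bound the right hand side of (A.6) by $C\ell_j$. Thus $|\mathbb M(\langle\Delta_{\cdot j}\rangle)|\le C\gamma_j$. Insert this in (A.5). □

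### A.3 A maximal inequality for residuals

Let $\mathsf H(c)=\int_{-\infty}^cM^2\mathsf f\,du$. This is the second moment version of the distance function in [3, 7]. Under Assumption 2.2(ia) it is bounded and Lipschitz. We need a grid whose cells stay small after a shift.

**Lemma A.2.** *Let Assumption 2.2(ia) hold. For each integer $K\ge2$ there is a grid of at most $2K^3$ points in $[-\infty,\infty]$, including both ends, such that neighbours $g<g^\dagger$ satisfy*
$$
\mathsf H(g^\dagger+t)-\mathsf H(g+t)\le C(1+|t|)/K\qquad\text{for all }t\in\mathbb R.
$$

**Proof of Lemma A.2.** Choose $p_l$ with $\mathsf H(p_l)=l\mathsf H(\infty)/K$ for $1\le l<K$. The grid consists of $\pm\infty$ and the points $p_l+h/K$ for integers $|h|\le K^2$.

For $|t|>K$ the bound follows from the boundedness of $\mathsf H$. Let $|t|\le K$. If $(g+t,g^\dagger+t)$ contains no $p_l$, the increment is at most $\mathsf H(\infty)/K$. Otherwise $(g,g^\dagger)$ contains a point of $[p_l-K,p_l+K]$. Then $g^\dagger-g\le1/K$, and the Lipschitz property applies. □

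Let $v_i$ be $\mathcal F_{i-1}$-measurable and let $r,\rho>0$ and $0<\phi\le1/e$. For $\xi=(c,c^*,\alpha,b_1,b_m)$ in $\Xi=[-\infty,\infty]^2\times\mathbb R^{1+2k}$ put $s_i=([\alpha]_{\alpha_0},[x_i'b_m]_{t_0})$ and
$$
z_i(\xi)=v_i\{m_{s_i}(u_i)1_{(u_i\le c^*+x_i'b_1)}-m(u_i)1_{(u_i\le c)}\}.
$$
Define
$$
T=\{\xi:\ c,c^*\in\mathbb R,\ |\mathsf H(c^*)-\mathsf H(c)|\le\phi,\ |\alpha|\le\phi,\ |b_1|,|b_m|\le r\},
$$
$$
\mathcal E=\Big(\sum_iv_i^2\le1,\quad k^{1/2}r\sum_iv_i^2|x_i|\le\rho,\quad\sup_{|b|\le r}\sum_iv_i^2|x_i'b|\le\phi\Big).
$$

**Lemma A.3.** *Let Assumptions 2.1, 2.2(i) hold. Let $\ell\ge\log(1/\phi)$ and $\gamma\ge\rho^{1/2}+(\ell\phi)^{1/2}$. Put $Z_i=2|v_i|M(u_i)$ and $\Lambda_i=Z_i1_{(Z_i>\gamma/\ell)}$. Then, on $\mathcal E$ and outside an event of probability at most $e^{-\ell}$,*
$$
\sup_{\xi\in T}|\mathbb M\{z(\xi)\}|\le C\gamma+\sum_i(\Lambda_i+\mathsf E_{i-1}\Lambda_i).
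$$
*Here $C$ depends only on the bounds in Assumption 2.2(i).*

**Proof of Lemma A.3.** We apply Theorem A.1 with $q=1/32$.

1. *The measures.* Put $K_j=\lceil e^{\ell_j}\rceil$, $y_j=\ell_j/k$ and $\varsigma_j^2=r^2/\{k(e^{2y_j}-1)\}$. Under both $Q_{j,\xi}$ and $\Pi_j$ the five components are independent.

For $c$ and $c^*$ use the grid of Lemma A.2 with $K=K_j$. For $\alpha$ use the multiples of $1/K_j$ in $[-1,1]$. For each of these three components, $\Pi_j$ is uniform on the grid, while $Q_{j,\xi}$ is uniform on two neighbouring grid points enclosing the component of $\xi$. Each relative entropy is at most $3\log K_j\le6\ell_j$.

For $b=b_1,b_m$ let $Q_{j,\xi}$ be $\mathsf N(b,\varsigma_j^2I_k)$ and let $\Pi_j$ be $\mathsf N\{0,(\varsigma_j^2+r^2/k)I_k\}$. Since $|b|\le r$, each relative entropy is
$$
\frac12\Big\{\frac{k\varsigma_j^2+|b|^2}{\varsigma_j^2+r^2/k}-k+k\log\Big(1+\frac{r^2}{k\varsigma_j^2}\Big)\Big\}\le ky_j=\ell_j.
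$$
The total is at most $20\ell_j$, so condition (i) holds.

2. *The brackets.* Marking components by the superscript of their point, let
$$
\begin{aligned}
D_i(\xi^\dagger,\xi^\ddagger)=|v_i|\Big\{O(u_i;s_i^\dagger,s_i^\ddagger)&+M(u_i)\big|1_{(u_i\le c^{*\dagger}+x_i'b_1^\dagger)}-1_{(u_i\le c^{*\ddagger}+x_i'b_1^\ddagger)}\big|\\
&+M(u_i)\big|1_{(u_i\le c^\dagger)}-1_{(u_i\le c^\ddagger)}\big|\Big\}.
\end{aligned}
$$
The function $O$ is Borel. Indeed, it is the oscillation of $m$ over a closed interval with continuously varying end points, and a supremum over the interior of an interval is lower semicontinuous in the end points.

The summand $z_i$ depends on $\xi$ through the four numbers $c$, $c^*+x_i'b_1$, $[\alpha]_{\alpha_0}$ and $[x_i'b_m]_{t_0}$. If each of them lies weakly between its values at $\xi^\dagger$ and $\xi^\ddagger$, then $|z_i(\xi)-z_i(\xi^\dagger)|\le D_i(\xi^\dagger,\xi^\ddagger)$.

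Fix $x_i$ and $\xi^\dagger$. Under $Q_{j,\xi}$ the five scalars $c^\ddagger,c^{*\ddagger},\alpha^\ddagger,x_i'b_1^\ddagger,x_i'b_m^\ddagger$ are independent, and each has its value at $\xi$ as a median. They therefore fall weakly on any prescribed sides of these medians with probability at least $2^{-5}$. For each of the four numbers prescribe the side opposite to $\xi^\dagger$, using a common side for $c^{*\ddagger}$ and $x_i'b_1^\ddagger$. This proves (ii).

3. *The variations.* By Assumption 2.2(ib),
$$
\begin{aligned}
\mathsf E_{i-1}D_i^2\le Cv_i^2\big\{&|\alpha^\dagger-\alpha^\ddagger|+|x_i'(b_m^\dagger-b_m^\ddagger)|+|\mathsf H(c^\dagger)-\mathsf H(c^\ddagger)|\\
&+|\mathsf H(c^{*\dagger}+x_i'b_1^\dagger)-\mathsf H(c^{*\ddagger}+x_i'b_1^\ddagger)|\big\}.
\end{aligned}
$$
In the last term replace $b_1^\dagger,b_1^\ddagger$ by $b_1$, at a cost of $C|x_i'(b_1^\dagger-b_1)|+C|x_i'(b_1^\ddagger-b_1)|$. Then use Lemma A.2 with $t=x_i'b_1$. The Gaussian terms have mean at most $C\varsigma_j|x_i|$, so that
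$$
\iint\mathsf E_{i-1}D_i^2\,dQ_{j,\xi}\,dQ_{j,\xi}\le Cv_i^2\{(1+|x_i'b_1|)/K_j+\varsigma_j|x_i|\}.
$$
Similarly, $\mathsf E_{i-1}z_i^2(\xi)\le Cv_i^2(\phi+|x_i'b_1|+|x_i'b_m|)$ for $\xi\in T$. Thus (iii) holds with
$$
\nu_0^2=C\phi,\qquad\nu_j^2=C\{e^{-\ell_j}+\rho k^{-1}(e^{2y_j}-1)^{-1/2}\}.
$$

4. *Summation.* Since $e^{2y}-1\ge\max(y,y^3)$,
$$
\sum_{j\ge1}\ell_j^{1/2}\nu_j\le C\ell^{1/2}e^{-\ell/2}+C\rho^{1/2}\sum_{j\ge1}\min(y_j^{1/4},y_j^{-1/4}).
$$
The $y_j$ double at each step, so the last sum is bounded by a universal constant, whatever the value of $k$. As $e^{-\ell}\le\phi$, we get $\sum_{j\ge0}\ell_j^{1/2}\nu_j\le C_1\gamma$ for some $C_1\ge1$.

Apply Theorem A.1 with $C_1\gamma$ in place of $\gamma$. Since $|z_i(\xi)|\le Z_i$, truncation at $C_1\gamma/\ell$ changes $z_i(\xi)$ by at most $\Lambda_i$. □

### A.4 Proofs of Theorems 2.1 and 2.3

For a constant $A$ let $v_i=w_{in}/(An^{1/2})$ and $r=r_n$. For $\theta\in\Theta_n$,
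$$
\mathbb F_n(\theta,c)-\mathbb F_n(0,c)=A\,\mathbb M\{z(\xi)\},\qquad\xi=(c,\ c+n^{-1/2}a_1c,\ n^{-1/2}a_m,\ b_1,\ b_m).\tag{A.8}
$$

**Proof of Theorem 2.1.** 1. *Choice of constants.* Given $\epsilon>0$, choose $A$ so that $\limsup_n\mathsf P(\sum_iv_i^2>1)\le\epsilon$. Fix a small $\phi$ and put $\rho=\phi$, $\ell=\log(1/\phi)$ and $\gamma=2(\ell\phi)^{1/2}$. The third condition in $\mathcal E$ follows from the second. Hence (1.2) gives $\limsup_n\mathsf P(\mathcal E^c)\le\epsilon$.

Since $\mathsf H$ is continuous, bounded and monotone, $\sup_c|\mathsf H(c+\alpha c)-\mathsf H(c)|\to0$ as $\alpha\to0$. Because $\delta_n\to0$, all $\xi$ in (A.8) belong to $T$ for large $n$.

2. *The truncated terms.* We have
$$
\sum_i\mathsf E_{i-1}\Lambda_i\le\frac{4\ell}\gamma\Big(\sum_iv_i^2\Big)\int M^2\,1_{(2M\max_i|v_i|>\gamma/\ell)}\,\mathsf f\,du.
$$
This is $\mathrm o_{\mathsf P}(1)$ by Assumption 2.2(ia, ii). By (A.1), so is $\sum_i\Lambda_i$.

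3. *Conclusion.* Lemma A.3 gives $\limsup_n\mathsf P\{\mathcal R_n>A(C+1)\gamma\}\le\epsilon+\phi$. Let $\phi\downarrow0$ and then $\epsilon\downarrow0$.

The same bound covers $\xi=(c,c^*,0,0,0)\in T$. Equicontinuity follows because the finite measure $d\mathsf H$ is absolutely continuous with respect to $d\mathsf F$. □

**Proof of Theorem 2.3.** Choose $A$ so that the event $(\max_i|w_{in}|\le A,\ \|\Sigma_n\|\le A^2)$ has probability close to one. Constants may now depend on $A$. On this event $v_i^2\le1/n$, so the Cauchy–Schwarz inequality gives
$$
k^{1/2}r\sum_iv_i^2|x_i|\le Ak\delta_n,\qquad\sup_{|b|\le r}\sum_iv_i^2|x_i'b|\le A\delta_n.
$$
The bound on $|u|M^2\mathsf f$ gives $|\mathsf H(c+\alpha c)-\mathsf H(c)|\le C|\alpha|$ for $|\alpha|\le1/2$. Thus Lemma A.3 applies with $\rho=Ak\delta_n$, $\phi=C\delta_n$, $\ell=\log(1/\delta_n)$ and $\gamma=C\Gamma_n$.

Since $\gamma^{-1}=\mathrm O(n^{1/4})$ and $\ell=\mathrm O(\log n)$, on the same event
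$$
\sum_i\mathsf E_{i-1}\Lambda_i\le C(\ell/\gamma)^{p-1}n^{1-p/2}\le C\gamma(\log n)^{p-1}n^{1-p/4}=\mathrm o(\gamma).
$$
Use (A.1) for $\sum_i\Lambda_i$. □

### A.5 Proof of Theorem 2.2

1. *One summand.* Let $s=(\alpha_m,t_m)\in S$, $c^\dagger=c+\alpha_1c+t_1$ and $h=\max(|\alpha_1|,|t_1|,|\alpha_m|,|t_m|)$. We show that
$$
R=\int_{-\infty}^{c^\dagger}m_s\mathsf f\,du-\int_{-\infty}^cm\mathsf f\,du-(c^\dagger-c)(m\mathsf f)(c)+\int_{-\infty}^c(\alpha_mu+t_m)\dot m\mathsf f\,du
$$
satisfies $|R|\le Ch\omega(h)$. Put $e=e(u)=(\alpha_mu+t_m)/(1+\alpha_m)$, so that $m_s(u)=m(u-e)$ and $|e|\le2h(1+|u|)$. The four term decomposition of [3, §A.7] reads
$$
\begin{aligned}
R={}&\int_c^{c^\dagger}\{(m\mathsf f)(u)-(m\mathsf f)(c)\}du-\int_c^{c^\dagger}e\dot m\mathsf f\,du\\
&+\int_{-\infty}^{c^\dagger}\{m(u-e)-m(u)+e\dot m(u)\}\mathsf f\,du+\alpha_m\int_{-\infty}^ce\dot m\mathsf f\,du.
\end{aligned}
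$$

Let $h$ be small. By Assumption 2.3(ii), the first two terms are at most $h\omega(h)$ and $2h\omega(h)$ in absolute value. The bracket in the third equals $-e\int_0^1\{\dot m(u-ye)-\dot m(u)\}dy$, so that term is at most $2h\omega(2h)$. The fourth is at most $Ch^2$. Concavity gives $\omega(2h)\le2\omega(h)$ and $h\le C\omega(h)$, as required.

For $h$ bounded away from zero, Assumption 2.3(i) gives $|R|\le C(1+h)\le Ch\omega(h)$ directly.

2. *Summation.* For the $i$th summand, $h\le\max\{h_i(b_1),h_i(b_m)\}$. This proves the first claim. Since $h_i\ge\delta_n$, concavity gives $h_i\omega(h_i)\le h_i^2\omega(\delta_n)/\delta_n$. The second claim follows from $\sum_ih_i^2(b)\le2r_n^2(1+\|\Sigma_n\|)$. □

### A.6 Relation to Theorem 2.1 of [3]

In this subsection the labels (ia)–(id), (ii), (iii) refer to [3, Assumption 2.2], $k$ is fixed and $r_n=Bn^{1/4-\eta}$.

1. *Weights and regressors.* Condition (iii) implies our weight conditions. Condition (ii) gives $\bar h=\delta_n+r_n\max_i|x_i|=\mathrm o_{\mathsf P}(n^{-1/4})$. Hence (1.2) holds, and the restriction to $S$ in $\Theta_n$ is inactive with probability tending to one.

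2. *The martingale.* The proof of Theorem 2.1 applies to any family $m_s$ with $m_0=m$ and a Borel oscillation that satisfies Assumption 2.2(ia, ib) of §2. Apply it to
$$
m_s^{\rm lin}(u)=m(u)-\dot m(u)(\alpha u+t)/(1+\alpha).
$$
This family has envelope $M=1+|m|+C(1+|u|)|\dot m|$ and is Lipschitz in $s$ with constant $CM$. For $\tilde m=m,\dot m,u\dot m$, the function $(1+\tilde m^4)\mathsf f$ is integrable by (ia) and Lipschitz by (ib2), and hence bounded. So $M^2\mathsf f$ is integrable and bounded.

By (id), $|m_s-m_s^{\rm lin}|\le C|s|^2(1+u^2)\mathring m(u)$ for small $|s|$, where $(1+u^2)\mathring m\mathsf f$ is integrable. By (A.1), replacing $m_s$ with $m_s^{\rm lin}$ changes $\mathbb F_n$ uniformly by $\bar h^2\mathrm O_{\mathsf P}(n^{1/2})=\mathrm o_{\mathsf P}(1)$. This gives the first expansion in [3].

3. *The compensator.* For small $S$, our Assumption 2.3(i) follows from item 2 and (ib1). The three bounds in Assumption 2.3(ii), with $\omega(h)=Ch$, follow respectively from the bound in Remark 4, from (ib3) and from (id). Theorem 2.2 gives $\bar{\mathcal R}_n=\bar h^2\mathrm O_{\mathsf P}(n^{1/2})=\mathrm o_{\mathsf P}(1)$.

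4. *The printed condition.* Take $m=w_{in}=1$, an intercept only, and $\mathsf f(u)\propto(2+\sin u^3)/(1+u^2)$. All printed conditions hold. Let $c=(2\pi j)^{1/3}$ and $c^\dagger=(2\pi j+\pi)^{1/3}$. Then $c^\dagger/c-1\asymp1/j$, while
$$
\int_c^{c^\dagger}\{\mathsf f(u)-\mathsf f(c)\}du\asymp j^{-4/3}.
$$
An admissible $a_1$ allows $j\asymp n^{1/4+\eta}$. So $\bar{\mathcal R}_n$ is at least of order $n^{1/6-4\eta/3}$, which diverges for $\eta<1/8$.

## B Proof of the Sharpness Results

### B.1 Preliminary Lemmas

We use two published facts about independent random signs $\zeta_i$. Let $t_1,\dots,t_L\in\mathbb R^n$ and $X=\max_l|\sum_i\zeta_it_{li}|$.

- Talagrand's Sudakov minoration [17, §5.3]: if the $t_l$ have pairwise distances at least $a$ and entries bounded by $b$, then $\mathsf EX\ge C^{-1}\min\{a(\log L)^{1/2},a^2/b\}$.
- Kahane's inequality [10, Chapter 4]: $\mathsf EX^2\le C(\mathsf EX)^2$.

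Both constants are universal. By the Paley–Zygmund inequality, the second fact gives $\mathsf P(X\ge\mathsf EX/2)\ge1/(4C)$.

**Lemma B.1.** *Let $L\ge2$. Let the vectors $(Y_{il})_{l\le L}$ be independent over $i$, with $|Y_{il}|\le1$. Suppose $\sum_i\mathsf{Var}(Y_{il}-Y_{ij})\ge V\ge128$ for all $l\ne j$. Then, for a universal $\epsilon>0$, with probability at least $\epsilon$,*
$$
\max_l\Big|\sum_i(Y_{il}-\mathsf EY_{il})\Big|\ge\epsilon\min\{(V\log L)^{1/2},V\}.
$$

**Proof of Lemma B.1.** If $\log L>V/128$, keep only $\lfloor e^{V/128}\rfloor\ge e^{V/256}$ of the indices. We may therefore assume $\log L\le V/128$.

Let $Y^\dagger$ be an independent copy of $Y$ and put $t_{li}=Y_{il}-Y_{il}^\dagger$. Each $|t_l-t_j|^2$ is a sum of independent variables in $[0,16]$ with total mean at least $2V$. By Chernoff's bound it is below $V$ with probability at most $e^{-V/64}$. There are fewer than $L^2/2$ pairs. Hence, with probability at least $1/2$, all distances are at least $V^{1/2}$.

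Condition on such an outcome and use the two facts with $a=V^{1/2}$ and $b=2$. It follows that $X\ge C^{-1}(V\log L)^{1/2}$ with probability at least $C^{-1}$. By symmetry, $X$ has the law of $\max_l|\sum_it_{li}|$. That variable is at most the sum of two copies of the maximum in the lemma. □

**Lemma B.2.** *Let Assumption 3.1(i) hold. Put $\|b\|_x=n^{-1/2}\sum_i|x_i'b|$ and $\kappa=(2\pi A)^{-1/2}$. The unit ball of $\mathbb R^k$ contains $L\ge2$ points with pairwise $\|\cdot\|_x$-distances at least $\kappa/2$, where $\log L\ge\kappa^2k/4$.*

**Proof of Lemma B.2.** We have $\|b\|_x\le|b|$ and $\sum_i|x_i|\ge k/\max_i|x_i|\ge(nk/A)^{1/2}$. Thus a standard normal vector $g$ has $\mathsf E\|g\|_x\ge2\kappa k^{1/2}$. In particular, some unit vector $b_0$ has $\|b_0\|_x\ge2\kappa$.

For any $y$, symmetry and convexity give $\mathsf E\|g-y\|_x\ge\mathsf E\|g\|_x$. Gaussian concentration for 1-Lipschitz functions then gives
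$$
\mathsf P(\|g-y\|_x\le\kappa k^{1/2})\le e^{-\kappa^2k/2}.
$$
In the Euclidean ball of radius $2k^{1/2}$, take a maximal set with $\|\cdot\|_x$-distances above $\kappa k^{1/2}$ that contains $0$ and $2k^{1/2}b_0$. Let $L$ be its size. The $\|\cdot\|_x$-balls of radius $\kappa k^{1/2}$ around its points cover the Euclidean ball, which has Gaussian probability at least $3/4$.

Hence $L\ge\max(2,\tfrac34e^{\kappa^2k/2})$, so that $L^2\ge e^{\kappa^2k/2}$. Divide the points by $2k^{1/2}$. □

### B.2 Proof of Theorem 3.1

Below, $\epsilon$ denotes positive constants that do not depend on $n$, $k$ or the radius.

1. *A variance bound.* Shrink the interval in Assumption 3.1(ii) to $\mathcal I=[c_0-h_0,c_0+h_0]$ with $0\notin\mathcal I$ and $\mathsf P(u_1\in\mathcal I)\le1/2$. If a function $g$ vanishes outside $\mathcal I$, the Cauchy–Schwarz inequality gives $\mathsf{Var}\,g(u_1)\ge\mathsf Eg^2(u_1)/2$. Let $\bar m=\sup_{\mathcal I}|m|$.

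2. *Varying $b_1$.* Let $r\le r_n$ be bounded away from zero, with $r(Ak/n)^{1/2}\le h_0$. Let $b^{(l)}$ be $r$ times the points of Lemma B.2, and put
$$
Y_{il}=\bar m^{-1}m(u_i)\{1_{(u_i\le c_0+x_i'b^{(l)})}-1_{(u_i\le c_0)}\}.
$$
By item 1,
$$
\sum_i\mathsf{Var}(Y_{il}-Y_{ij})\ge\epsilon\sum_i|x_i'(b^{(l)}-b^{(j)})|\ge\epsilon n^{1/2}r.
$$
Lemma B.1 shows that, for large $n$,
$$
\mathsf P\big[\mathcal R_n\ge\epsilon\min\{(kr/n^{1/2})^{1/2},r\}\big]\ge\epsilon.\tag{B.1}
$$

3. *Part (a).* Sufficiency follows from Theorem 2.1 and Remark 3. Conversely, let $kr_n/n^{1/2}$ stay away from zero along a subsequence. Take $r=\epsilon_1\max(1,n^{1/2}/k)$ for a small fixed $\epsilon_1$. Then $r\le r_n$. Since $k\le n$, also $r(Ak/n)^{1/2}\le\epsilon_1A^{1/2}\le h_0$. The minimum in (B.1) is at least $\min(\epsilon_1^{1/2},\epsilon_1)$, so $\mathcal R_n$ does not vanish in probability.

4. *Part (b).* Now (B.1) applies with $r=r_n$ and gives the lower bound $\epsilon(k\delta_n)^{1/2}$.

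Next take $\theta=(r_n,0,0,0)$. Choose $L\ge\epsilon/\delta_n$ points $c_l$ so that the intervals between $c_l$ and $c_l(1+\delta_n)$ are disjoint subsets of $\mathcal I$. Each has length at least $\epsilon\delta_n$. Apply Lemma B.1 to
$$
Y_{il}=\bar m^{-1}m(u_i)\{1_{(u_i\le c_l+\delta_nc_l)}-1_{(u_i\le c_l)}\}
$$
with $V=\epsilon n\delta_n$. This gives the lower bound $\epsilon\{\delta_n\log(1/\delta_n)\}^{1/2}$, with probability at least $\epsilon$. For each $n$, use the larger of the two bounds.

5. *Part (c).* Theorem 2.2 gives $\bar{\mathcal R}_n=\mathrm O(r_n^2/n^{1/2})$. Conversely, let $r_n\ge\epsilon n^{1/4}$ along a subsequence and take $\theta=(\epsilon n^{1/4},0,0,0)$. At the given point $c$ the remainder is
$$
n^{1/2}\int_c^{c+\epsilon n^{-1/4}c}\{(m\mathsf f)(u)-(m\mathsf f)(c)\}du\ \to\ \frac{\epsilon^2c^2}2\,\frac{d(m\mathsf f)}{du}(c)\ne0.\qquad\square
$$

## C Proofs for the Applications

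**Proof of Corollary 4.1.** A uniformly continuous density is bounded. By Remark 3, Theorem 2.1 applies with $m=w_{in}=1$ and $r_n=Bk^{1/2}$ for every $B$. For the compensator, $|\mathsf F(c+t)-\mathsf F(c)-t\mathsf f(c)|\le C|t|^{3/2}$, and Hölder's inequality gives
$$
n^{-1/2}\sum_i|x_i'\tilde b|^{3/2}\le n^{-1/4}(\tilde b'\Sigma_n\tilde b)^{3/4}=\mathrm O_{\mathsf P}\{(k^3/n)^{1/4}\}.
$$
For least squares, $\tilde b=\Sigma_n^{-1}\sum_ix_iu_i$. This is $\mathrm O_{\mathsf P}(k^{1/2})$ by (A.1), since $\sum_i|x_i|^2\le k\|\Sigma_n\|$. □

**Proof of Theorem 4.2.** Two-sided indicators are handled by subtracting the left limit at $-c$ from the value at $c$. This is allowed because all bounds are uniform in the cut-off.

1. *The initial estimators.* From $k\le\|\Sigma_n^{-1}\|\,n\max_i|x_i|^2$ we get $k^3=\mathrm o(n)$. Choose non-random $h_n\ge n^{-1/2}$ with $kh_n\to0$ and $\mathsf P(\max_i|x_i|\le h_n)\to1$. As above, $|\tilde b|=\mathrm O_{\mathsf P}(k^{1/2})$. The residual sum of squares is $\sum_iu_i^2-\tilde b'\Sigma_n\tilde b$, and the residuals sum to zero. Hence
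$$
\tilde a=\tfrac12n^{-1/2}\sum_i(u_i^2-1)+\mathrm o_{\mathsf P}(1),\qquad\sum_ix_i'\tilde b=\sum_iu_i.\tag{C.1}
$$
Also $\max_i|x_i'\tilde b|=\mathrm o_{\mathsf P}(1)$. So $1_{(|u_i|\le c/2)}\le I_i\le1_{(|u_i|\le2c)}$ for all $i$, with probability tending to one. On that event
$$
\hat b=\Big(\sum_ix_ix_i'I_i\Big)^{-1}\sum_ix_i[u_i]_{2c}I_i.
$$

2. *The inverse is $\mathrm O_{\mathsf P}(1)$.* Let $p_0=\mathsf P(|u_1|\le c/2)$. In Frobenius norm, the martingale $\sum_ix_ix_i'\{1_{(|u_i|\le c/2)}-p_0\}$ has predictable variation at most
$$
\sum_i|x_i|^4\le k\|\Sigma_n\|\max_i|x_i|^2=\mathrm o_{\mathsf P}(1).
$$
By (A.1), $\sum_ix_ix_i'I_i\ge p_0\Sigma_n-\mathrm o_{\mathsf P}(1)I_k$.

3. *The remaining factor is $\mathrm O_{\mathsf P}(k^{1/2})$.* By (A.1) this holds for $\sum_ix_iu_i1_{(|u_i|\le c)}$. It remains to consider $\sum_ix_i[u_i]_{2c}\{I_i-1_{(|u_i|\le c)}\}$. For a large $A$, work on the event where $\|\Sigma_n\|\le A^2$, $\max_i|x_i|\le h_n$, and $|\tilde a|,|\tilde b|\le r=Ak^{1/2}$.

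For each coordinate $l$ apply Lemma A.3 with the mark $[u]_{2c}$, a constant envelope (Remark 2), $v_i=x_{il}/A$, and
$$
\rho=Akh_n,\qquad\phi=h_n^{1/2},\qquad\ell=\log(1/h_n),\qquad\gamma=1.
$$
These choices are admissible for large $n$, because $\rho\to0$, $\ell\phi\to0$ and $rn^{-1/2}\le rh_n=\mathrm o(\phi)$. The terms involving $\Lambda_i$ are zero, as $Z_i\le Ch_n<1/\ell$. The $k$ exceptional events have total probability at most $kh_n\to0$. Thus the compensated sum has norm at most $CAk^{1/2}$.

The compensator, evaluated at $(\tilde a,\tilde b)$, is $\sum_ix_ig_i$ with $|g_i|\le C(n^{-1/2}|\tilde a|+|x_i'\tilde b|)$. Its norm is at most $(\|\Sigma_n\|\sum_ig_i^2)^{1/2}=\mathrm O_{\mathsf P}(k^{1/2})$.

Together with item 2, this gives $|\hat b|=\mathrm O_{\mathsf P}(k^{1/2})$ and $\max_i|x_i'\hat b|=\mathrm o_{\mathsf P}(1)$.

4. *Expansion.* By Remarks 1 and 3, Theorems 2.1 and 2.2 apply to power marks with $r_n=Bk^{1/2}$. Let $P$ be a polynomial with $\int_{-c}^c\dot P\varphi\,du=0$, so that $\hat b$ drops out of the bias term. For any $a=\mathrm O_{\mathsf P}(1)$, (2.1) and (C.1) give
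$$
\begin{aligned}
n^{-1/2}\sum_iP\Big(\frac{\hat\varepsilon_i}{1+n^{-1/2}a}\Big)I_i={}&n^{-1/2}\sum_i\big[P(u_i)1_{(|u_i|\le c)}+\varphi(c)\{P(c)-P(-c)\}u_i\big]\\
&+c\varphi(c)\{P(c)+P(-c)\}\tilde a-a\int_{-c}^cu\dot P\varphi\,du+\mathrm o_{\mathsf P}(1).
\end{aligned}
$$
First take $a=0$. The choice $P=1$ gives $n^{-1}\sum_iI_i\to\tau_0$ in probability. The choice $P=u^2-\tau_2/\tau_0$ then gives $\hat a=\mathrm O_{\mathsf P}(1)$.

Now take $a=\hat a$ and $P=P_3,P_4$. Both integrals involving $\dot P$ vanish, so the right hand side is $n^{-1/2}\sum_i\psi_p(u_i)+\mathrm o_{\mathsf P}(1)$ for $p=3,4$. On the left use $\sum_i\hat\varepsilon_iI_i=0$ and the definition of $\hat\sigma$. This yields
$$
n^{1/2}\tau_0\big(\hat\mu_3,\ \hat\mu_4-\tau_4/\tau_0\big)=n^{-1/2}\sum_i\{\psi_3(u_i),\psi_4(u_i)\}+\mathrm o_{\mathsf P}(1).
$$
The variables $\psi_3(u_1),\psi_4(u_1)$ have mean zero and positive finite variances. They are uncorrelated, since $\psi_3$ is odd and $\psi_4$ is even. The Central Limit Theorem completes the proof. □
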